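# A sharp word-length threshold for neglecting the twisted product in the algebra of functional renormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebra of functional renormalization for $n$ Hermitian matrices of size $N$ has an ordinary summand $\otimes$ and a twisted summand $\boxtimes$, which is produced by multi-trace interactions. Pérez-Sánchez left open whether $\boxtimes$ may be dropped at large $N$. We answer this for the value of the right hand side of the Wetterich equation in its unitarily invariant, split form. The Hessians are required to have spectrum in an interval on which the threshold function is monotone. Fix $n\ge2$ and allow all actions built from traces of words of length at most $d$. At a generic field, the worst error caused by dropping $\boxtimes$ is the oscillation of the threshold function times
$$(1+o(1))\min\Big\{\frac{n^{d+1}}{(n-1)d},\ (n-1)N^2\Big\}\qquad(N,d\to\infty).$$
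It thus reaches leading order at $d=2\log_nN+\log_n\log N+O(1)$. The lower bound says that traces of words have, asymptotically, the largest transcendence degree that counting allows. We derive it from ribbon graphs, by finding the limiting spectrum of an explicit, purely twisted Hessian on Gaussian matrices.

## 1. Introduction and motivation

Functional renormalization follows the effective action $\Gamma_N$ of a matrix ensemble along the time $t=\log N$ by means of the Wetterich equation [3, 4],
$$\partial_t\Gamma_N=\frac12\operatorname{STr}\Big(\frac{\partial_tR_N}{\operatorname{Hess}\Gamma_N+R_N}\Big).$$
For $n$ matrices with multi-trace interactions, Pérez-Sánchez [1, 2] assumes that the right hand side (rhs) splits into regulator-dependent numbers times supertraces of powers of the interaction Hessian. He shows [1, Thm. 2.11] that the one-loop structure then fixes the algebra in which these powers are taken. It is $M_n(\mathcal A_n)$, where $\mathcal A_n=\mathbb C_{\langle n\rangle}^{\otimes2}\oplus\mathbb C_{\langle n\rangle}^{\boxtimes2}$ and
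$$\begin{aligned}(U\otimes W)\star(P\otimes Q)&=PU\otimes WQ,&(U\boxtimes W)\star(P\otimes Q)&=U\boxtimes PWQ,\\(U\otimes W)\star(P\boxtimes Q)&=WPU\boxtimes Q,&(U\boxtimes W)\star(P\boxtimes Q)&=\operatorname{Tr}(WP)\,U\boxtimes Q.\end{aligned}\tag{1.1}$$

In [1, Rem. 2.12] he raises the possibility that the first rule suffices at large $N$. He warns that the trace in the last rule and the choice of power counting might prevent this, and points to the need for bounds on the corrections.

This article determines how far that reduction can be pushed. We compute the worst-case error, with no restriction on the number of traces or on the power counting. The error is proportional to the number of algebraically independent traces in the truncation, and the work lies in bounding this number from below. Section 2 contains the statements, and Section 3 the proofs and two explicit examples. Appendix A treats words of a single length.

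### 1.1. The origin of the threshold and related results

- *Fixed degree.* For a fixed trace polynomial in 't Hooft scaling, the twisted terms are known to be of relative order $N^{-2}$. See [5, 6] for Laplacians and [7, §§4.4–4.5] for an algebra of Jacobians and its trace. Here the degree may grow with $N$.

- *Loop space at finite $N$.* Trace identities begin in total degree $N+1$, and the ring of invariants has dimension $(n-1)N^2+1$ [8, 9]. De Mello Koch, Rudra and Mahu [10] observed that single traces outnumber this dimension from length $2\log_nN+\log_n\log N+O(1)$ on. The scale and the counting upper bound are theirs. We prove the matching lower bound, including its constant.

- *Words without traces.* Words of length $2\lceil\log_nN\rceil$ in generic matrices span $M_N(\mathbb C)$ [11]. For traces one must deal with cyclic gradients instead. There are about $d$ times fewer of these, and they are all orthogonal to the conjugation orbit.

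- *Matrix product states.* Czapliński, Michałek and Seynnaeve [12, Conj. 2.14] conjecture that the traces of words of one length $d$ always have the expected transcendence degree. They prove this when one of $N,d$ is sufficiently large compared with the other. Appendix A proves it up to a factor $1+o(1)$ for fixed $n$ and $N,d\to\infty$ with $d=O(\log N)$, a range that contains the transition.

### 1.2. On the method

We study a twisted element $K$ whose powers are computed by the last rule in (1.1). Its nonzero eigenvalues are those of the joining kernel of collective field theory [13], written in Wick-ordered loops. Its limiting spectrum turns out to be that of a sample covariance matrix [14] with a nontrivial population covariance $\Sigma$. This happens although all the samples, of which there are of order $N^2$, are functions of the same $n$ matrices.

Several ideas are borrowed. Moments of tensor networks with a repeated tensor were studied, for a fixed network, by Hastings [15]. The link between cacti and noncrossing partitions is standard in traffic probability [16]. The completion of the square in Section 3.3 adapts the gauge fixing of the metric on matrix product states [17], after a linearization modelled on the Ihara–Bass formula.

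## 2. Terminology and main statement

### 2.1. The two parts of the Hessian

Throughout, $n\ge2$ is fixed and $\operatorname{Tr}$ is the unnormalized trace.

- A field is a tuple $\mathbb X=(X_1,\dots,X_n)$ of Hermitian $N\times N$ matrices. A word $w$ in the letters $1,\dots,n$ also denotes the corresponding product of matrices. Its length is $|w|$ and its reverse is $w^*$. The number of nonempty cyclic words of length at most $d$ is
$$M_d\sim\sum_{j\le d}\frac{n^j}{j}\sim\frac{n^{d+1}}{(n-1)d}.$$

- At a given field, let $U\otimes W$ act on $M_N(\mathbb C)$ by $\xi\mapsto W\xi U$, and $U\boxtimes W$ by $\xi\mapsto U\operatorname{Tr}(W\xi)$. Then $\star$ is composition and $\operatorname{STr}$ is the operator trace on $M_N(\mathbb C)^n$. Moreover, $\operatorname{Hess}$ is the usual Hessian for the inner product $\sum_a\operatorname{Tr}\xi_a^*\eta_a$.

- Let $t_1,\dots,t_{M_d}$ be the traces of a homogeneous self-adjoint basis of the span of these cyclic words. An *action of word length $d$* is a real polynomial $\Gamma=F(t_1,\dots,t_{M_d})$, whose degree and coefficients may depend on $N$ in any way. It stands for the interaction part of the effective action.

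- Put $H=N^{-1}\operatorname{Hess}\Gamma$, so that the kinetic term $\frac N2\sum_a\operatorname{Tr}X_a^2$ would have $H=1$. The components of $H$ in the two summands of $\mathcal A_n$ are the self-adjoint operators
$$H^\otimes=\frac1N\sum_i\partial_iF\,\operatorname{Hess}t_i,\qquad H^\boxtimes=\frac1N\sum_{i,j}\partial_i\partial_jF\;\nabla t_i(\nabla t_j)^*.\tag{2.1}$$

- Let $\rho_{N,d}$ be the largest dimension of the span of the gradients $\nabla t_i(\mathbb X)$. It is attained at almost every field. By the Jacobian criterion it is the transcendence degree of the $t_i$ as functions of $N\times N$ matrices. Hence
$$\rho_{N,d}\le\min\{M_d,\ (n-1)N^2+1\}.\tag{2.2}$$

In split form, the rhs of the Wetterich equation is $\operatorname{STr}\phi(H)$, where the *threshold function* $\phi$ sums the regulator-dependent coefficients. The twisted summand is an ideal by (1.1). Keeping only the first rule therefore means replacing this expression by $\operatorname{STr}\phi(H^\otimes)$.

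**Definition 2.1.** Let $\phi$ be continuous and monotone on $I=[x_-,x_+]$. The *reduction error* at $\mathbb X$ is
$$\operatorname{Err}_{N,d}(\mathbb X)=\sup_\Gamma\big|\operatorname{STr}\phi(H)-\operatorname{STr}\phi(H^\otimes)\big|.$$
The supremum runs over the actions of word length $d$ for which $H(\mathbb X)$ and $H^\otimes(\mathbb X)$ have spectrum in $I$.

For instance, $\phi$ can be any average of the functions $\partial_tr/(1+r+x)$ with $r,\partial_tr\ge0$, on an interval to the right of $-1$.

### 2.2. A twisted element and its covariance

Give $\mathbb X$ the Gaussian law proportional to $\exp(-\frac N2\sum_a\operatorname{Tr}X_a^2)$. The Wick-ordered traces are
$$f_w={:}\operatorname{Tr}w{:}=\exp\Big(-\frac1{2N}\operatorname{STr}\operatorname{Hess}\Big)\operatorname{Tr}w.$$
Each is a trace polynomial of total degree at most $|w|$, and $\bar f_w=f_{w^*}$. Define the positive, purely twisted element
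$$K=\sum_{1\le|w|\le d}\frac{\nabla f_w(\nabla f_w)^*}{N|w|^2}.\tag{2.3}$$
By the chain rule, $\operatorname{rank}K\le\rho_{N,d}$.

Its limit is described by a standard free semicircular family $s_1,\dots,s_n$, which generates a finite factor $(\mathcal M,\tau)$. We use the following facts [18, 19].

- The *Wick words* $U_w\in\mathcal M$ are determined by $U_\emptyset=1$, $U_a=s_a$ and
$$U_xU_y=\sum_{x=x'z,\ y=z^*y'}U_{x'y'}.\tag{2.4}$$
They satisfy $U_w^*=U_{w^*}$.

- The number $\tau(U_{x_1}\cdots U_{x_r})$ counts the noncrossing pairings of equal letters in which no pair lies within one $x_i$.

- In $\mathcal N=\mathcal M\bar\otimes\mathcal M^{\rm op}$, the Haagerup–Bożejko inequality reads
$$\Big\|\sum_{|x|=j,\,|y|=k}c_{xy}\,U_x\otimes U_y\Big\|\le(j+1)(k+1)\Big(\sum|c_{xy}|^2\Big)^{1/2}.\tag{2.5}$$
To see this, write each Wick word on Fock space as a sum of products of creation operators followed by annihilation operators. Each of the $(j+1)(k+1)$ resulting pieces has the form $\sum c_{\alpha\alpha'}V_\alpha W_{\alpha'}^*$. Both families consist of isometries with orthogonal ranges, so the norm of the piece is at most $\|c\|_2$.

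**Definition 2.2.** Let $\Sigma=\sum_{\ell\ge1}\Sigma^{(\ell)}\in M_n(\mathcal N)$, where
$$\Sigma^{(\ell)}_{ab}=n^{-\ell}\sum_{|v|=\ell}\ \sum_{v=paq=p'bq'}U_{p^*p'}\otimes U_{q'q^*}.\tag{2.6}$$
The inner sum runs over all choices of one letter $a$ and one letter $b$ in $v$, possibly at the same place. Write $\operatorname{str}=\operatorname{Tr}_n\otimes\tau\otimes\tau$, so that $\operatorname{str}1=n$.

For fixed $|p|$ and $|p'|$ the tensors in (2.6) are distinct. So (2.5) gives $\|\Sigma^{(\ell)}\|=O(\ell^4n^{-\ell/2})$, and the series converges in norm. Only $\ell=1$ contributes to the trace, and $\operatorname{str}\Sigma=1$.

### 2.3. The main result

**Theorem 2.3.** *Fix $n\ge2$, and let $\phi$ be as in Definition 2.1.*

*(i) For all $N$, all $d\ge2$ and every field,*
$$\operatorname{Err}_{N,d}(\mathbb X)\le|\phi(x_+)-\phi(x_-)|\,\rho_{N,d},$$
*with equality at almost every field.*

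*(ii) As $N,d\to\infty$ in any manner,*
$$\rho_{N,d}=(1+o(1))\min\{M_d,\ (n-1)N^2\}.$$

*Consequently, for a fixed nonconstant $\phi$, the error at almost every field is $o(N^2)$ if and only if $d-2\log_nN-\log_n\log N\to-\infty$.*

Part (i) is elementary. Part (ii) follows from the next theorem, in which $NC(m)$ is the set of noncrossing partitions of $\{1,\dots,m\}$.

**Theorem 2.4.** *Fix $n\ge2$. The operator $\Sigma$ is positive, and its kernel projection has $\operatorname{str}$ equal to $1$. If $N,d\to\infty$ with $M_d/N^2\to c\in(0,\infty)$, then for every $m\ge1$, in $L^2$ of the Gaussian law,*
$$\frac1{N^2}\operatorname{STr}K^{\star m}\longrightarrow\sum_{\pi\in NC(m)}c^{\,m+1-|\pi|}\prod_{B\in\pi}\operatorname{str}\Sigma^{|B|}.\tag{2.7}$$
*The limits are the moments of a compactly supported measure $\mu_c$ of mass $n$. The measure $\mu_c/n$ is the free multiplicative convolution of the free Poisson law of rate $c/n$ with the law of $n\Sigma$, and*
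$$\mu_c\big((0,\infty)\big)=\min\{c,\ n-1\}.$$

**Remark 2.5.** For two matrices, $M_6=37$. In a sextic truncation the twisted terms therefore change the rhs by at most $37$ times the oscillation of $\phi$, whatever the power counting. For one matrix there is no threshold, since then $\rho_{N,d}\le N$ for all $d$.

## 3. The proof of the main statement

Sections 3.1 and 3.2 prove (2.7). Section 3.3, which is independent of them, finds the kernel of $\Sigma$. Section 3.4 combines the two parts.

In Sections 3.1 and 3.2 we assume $M_d/N^2\to c\in(0,\infty)$. Thus $n^d/N^2\asymp d\asymp\log N$. Implicit constants may depend on $m,n,c$.

### 3.1. Ribbon graphs with long vertices

By the last rule in (1.1), with indices modulo $m$,
$$\operatorname{STr}K^{\star m}=\sum_{w_1,\dots,w_m}\ \prod_{i=1}^m\frac{\langle\nabla f_{w_i},\nabla f_{w_{i+1}}\rangle}{N|w_i|^2}.$$
Put $d_i=|w_i|$. Draw a ribbon vertex $i^+$ for $f_{w_i}$ and a ribbon vertex $i^-$ for $\bar f_{w_i}$. The half-edges of both are labelled by the *positions* $1,\dots,d_i$. They appear in this cyclic order at $i^+$ and in the reverse order at $i^-$.

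The contraction $N^{-1}\langle\nabla\,\cdot\,,\nabla\,\cdot\,\rangle$ is exactly one propagator. We call it the $i$-th *marked edge*; it joins $i^-$ to $(i+1)^+$. Its two ends are the *marks*. Wick's theorem pairs the remaining half-edges. Because the traces are Wick-ordered, the resulting graph is *loopless*: no edge joins a vertex to itself.

A *diagram* consists of the lengths $d_i$, the ribbon graph and the marked edges. Join $i^+$ to $i^-$ by a *tube* of $d_i$ lines, one for each position. The lines and the edges form closed curves, which we call *strands*. Letters must be constant along strands, so the sum over the words gives $n^C$, where $C$ is the number of strands.

Suppose that the ribbon graph has $k$ components and total genus $\gamma$. Let $Q$ be the multigraph whose vertices are these components and whose edges are the tubes. It is connected, with first Betti number $\beta=m-k+1$. Define the *excess* $e=\beta d-C$. By Euler's formula, the diagram contributes
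$$\frac{N^{2k-2\gamma-2m}\,n^C}{\prod_id_i^2}=N^{2-2\gamma}\Big(\frac{n^d}{N^2}\Big)^{\beta}\frac{n^{-e}}{\prod_id_i^2}\tag{3.1}$$
to $\mathbb E\operatorname{STr}K^{\star m}$.

**Lemma 3.1.** *Given $V$ ribbon vertices with $2E$ labelled half-edges in all, there are at most $(2E+1)^{13V+24\gamma}$ loopless pairings of total genus $\gamma$.*

*Proof.* Let $\sigma$ be the rotation at the vertices and $\alpha$ the pairing. The faces are the cycles of $\alpha\sigma$, and none has length one. Call a half-edge exceptional if its face has length at least three. If there are $F$ faces, the number of exceptional half-edges is at most
$$3\sum_{\rm faces}(\text{length}-2)=6(E-F)\le6V+12\gamma.$$
Every other half-edge $h$ satisfies $\alpha\sigma h=\sigma^{-1}\alpha h$. Thus $\alpha$ is determined by its value at the first half-edge of each vertex, together with the pairs $(h,\alpha\sigma h)$ for exceptional $h$. $\square$

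Each strand traces a closed walk in $Q$. Call the strand *simple* if this walk is a cycle traversed once.

**Lemma 3.2.** *For any loopless pairing with $Q$ connected, $e\ge0$. If $e<d/4$, the cycles of $Q$ are edge-disjoint, and each carries at least $d-2e$ simple strands.*

*Proof.* The walk of a strand never backtracks, since returning through the same tube would require an edge from a ribbon vertex to itself. Fix a spanning tree of $Q$. Every strand then uses at least one of the $\beta$ tubes outside the tree.

For such a tube $i$, let $\nu_i$ count the strands whose only step outside the tree is one passage through $i$. These follow the fundamental cycle of $i$. All other strands take at least two steps outside the tree. Hence
$$C\le\sum_i\nu_i+\frac12\sum_i(d_i-\nu_i),\qquad\text{so}\qquad0\le\sum_i(d-\nu_i)\le2e.$$
If $e<d/4$, every fundamental cycle carries more than $d/2$ simple strands. A tube has at most $d$ lines, so no two fundamental cycles share a tube. It follows that they are the only cycles. $\square$

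Call a diagram *good* if $\gamma=0$ and $e<d/4$. There are $d^{O(1)}$ choices of lengths and marks, and $(2md+1)^{24}/N^2\to0$. By (3.1) and the two lemmas, the diagrams that are not good contribute at most
$$N^2d^{O(1)}\big(N^{-2}+n^{-d/4}\big)=o(N^2).\tag{3.2}$$

The same expansion applies to $\mathbb E(\operatorname{STr}K^{\star m})^2$, with $2m$ tubes. The diagrams with disconnected $Q$ sum to the square of the mean. The two lemmas bound the others, so
$$\operatorname{Var}\big(N^{-2}\operatorname{STr}K^{\star m}\big)\le N^{-2}d^{O(1)}.\tag{3.3}$$

### 3.2. The good diagrams

**Step I: The components form a noncrossing partition.** Let $\pi$ partition the marked edges $1,\dots,m$ according to their components. Then $Q$ is the quotient of the $m$-cycle by $\pi$. A crossing would give four edge-disjoint walks between two distinct vertices of $Q$. This is impossible in a graph with edge-disjoint cycles. So $\pi\in NC(m)$, and $Q$ has $\beta=m+1-|\pi|$ cycles. Since $Q$ is Eulerian, every tube lies on a cycle, and therefore $d-2e\le d_i\le d$.

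For a block $B=\{j_1<\dots<j_r\}$, call $(j_s+1)^+$ and $j_{s+1}^-$ *partners*, with $s$ taken modulo $r$. As $\pi$ is noncrossing, their two tubes either coincide or form an edge cut of $Q$. Hence they lie on the same cycle. The simple strands of that cycle cross $B$ along edges joining these partners.

**Step II: The edges between partners form one band.** If $r=1$, the component is a planar loopless graph on two vertices. All its edges are parallel, and it is determined by the two marks.

Let $r\ge2$. The edges between two given partners cut the sphere into regions. The other $2r-2$ vertices are connected to each other by marked edges and by edges between partners, so they lie in a single region. All remaining edges at the given partners enter that region.

Thus the edges between the partners form one *band* of consecutive parallel edges. At each partner, the positions outside the band form an *arc*. The arc contains the mark and has length at most $2e$. The band identifies the complements of the two arcs, preserving the order of positions. For $r=1$, the band comprises all edges and there are no arcs.

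The *pattern* $\lambda_B$ of a block with $r\ge2$ records the lengths of its $2r$ arcs, the place of the mark in each, and the pairing of their half-edges. Shrinking the bands turns it into a planar loopless ribbon graph on $r$ vertices, through which the marked edges form a cycle.

A good diagram is determined by $\pi$, the lengths $d_i$, the patterns and the positions of the $2m$ marks. By Lemma 3.1, for given $e$ there are at most $(e+2)^{O(1)}$ choices for everything except the positions of the marks.

**Step III: Each cycle fixes one mark.** Consider a cycle with tubes $i_1,\dots,i_p$, in this order. Let $x_j$ and $y_j$ be the positions of the marks at $i_j^+$ and $i_j^-$, and put $\theta_j=y_j-x_j$. The band from tube $i_j$ to tube $i_{j+1}$ acts on positions by
$$z\mapsto z-y_j+x_{j+1}+O(e+1)\pmod d.$$
The existence of a simple strand therefore forces
$$\theta_1+\dots+\theta_p=O(e+1)\pmod d.\tag{3.4}$$
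So at most $(e+2)^{O(1)}d^{2m-\beta}$ good diagrams have given $\pi$ and $e$. By (3.1), they contribute at most $N^2(e+2)^{O(1)}n^{-e}$. This bound is summable in $e$. By dominated convergence, we may take the limit at fixed $e$.

**Step IV: The blocks decouple.** On each cycle, the simple strands keep their cyclic order. They divide the other positions into *gaps* of width at most $2e$. The two arcs of a pair of partners lie in the same gap. Call the diagram *separated* if no gap contains arcs of two different blocks.

Suppose that two blocks share a gap. Following a simple strand that bounds this gap, we find that a nonempty proper consecutive partial sum of the $\theta_j$ is also $O(e+1)$ modulo $d$. This condition is independent of (3.4) and costs another factor $d$. Hence only separated diagrams survive in the limit.

In a separated diagram, a gap without arcs is carried bijectively around the cycle with its order preserved. Its positions would lie on simple strands, so it is empty.

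A gap containing the arcs of one block is carried bijectively through all the other blocks of the cycle. It therefore has the same width in every tube, and the two arcs have equal length. A position of this gap on either side of the arc would again lie on a simple strand. So the gap equals the arc.

Consequently, all tubes on a cycle $Z$ have a common length $d_Z$, and every pattern is *balanced*, meaning that partner arcs have equal lengths. Moreover, a strand that leaves an arc through its tube returns to the same place in the partner arc.

For a balanced pattern $\lambda$, let $|\lambda|$ be the sum of its $r$ common arc lengths. Let $C(\lambda)$ be the number of closed curves obtained by joining equal places in partner arcs. Then
$$C=\sum_Zd_Z+\sum_{|B|\ge2}\big(C(\lambda_B)-|\lambda_B|\big).\tag{3.5}$$

Conversely, fix $\pi\in NC(m)$, the differences $d-d_Z\ge0$, and balanced patterns. The bands now act by exact rotations modulo $d_Z$, so simple strands require $\sum_j\theta_j=0$ modulo $d_Z$. If, in addition, all proper consecutive partial sums are farther than a suitable constant from $0$, the diagram is good and separated for large $d$. These data therefore give $(1+o(1))d^{2m-\beta}$ diagrams.

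Now use (3.1) and (3.5). For each cycle, the sum over $h=d-d_Z\ge0$ gives the factor $\lim\sum_hn^{d-h}/(dN^2)=c$. We obtain
$$\lim N^{-2}\,\mathbb E\operatorname{STr}K^{\star m}=\sum_{\pi\in NC(m)}c^{\,m+1-|\pi|}\prod_{B\in\pi}\kappa_{|B|},\tag{3.6}$$
where $\kappa_1=1$ and, for $r\ge2$, $\kappa_r=\sum_\lambda n^{C(\lambda)-|\lambda|}$ is a sum over the balanced patterns on $r$ vertices.

**Step V: Summing the patterns.** The number $n^{C(\lambda)}$ counts the ways to write a word on each pair of partner arcs so that paired letters agree. Write the word of one pair as $v^*$. The two marks give factorizations $v=paq=p'bq'$, with $a$ marked at the $+$ vertex and $b$ at the $-$ vertex. After the band is shrunk, the merged vertex reads cyclically
$$a\,(p^*p')\,b\,(q'q^*).$$

The cycle of marked edges identifies the letter $b$ of each merged vertex with the letter $a$ of the next. It cuts the sphere into two discs. One disc is bordered by the words $p^*p'$ in the order $1,\dots,r$. The other is bordered by the words $q'q^*$ in the opposite order. In each disc the remaining edges form an arbitrary noncrossing pairing with no pair inside one word.

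These pairings are counted by traces of products of Wick words, in $\mathcal M$ and in $\mathcal M^{\rm op}$ respectively. Comparison with (2.6) gives $\kappa_r=\operatorname{str}\Sigma^r$. Together with (3.3) and (3.6), this proves (2.7).

### 3.3. The kernel of $\Sigma$

Let $\mathcal U$ be the $*$-algebra of operators affiliated with $\mathcal N$. An injective element of $M_j(\mathcal N)$ is invertible in $M_j(\mathcal U)$, and von Neumann rank extends to matrices over $\mathcal U$ [20, Ch. 8]. Regard $\mathcal U$ as an $\mathcal M$-bimodule by $x\xi y=(x\otimes y)\xi$.

For arrays $\xi,\eta$ of the same shape with entries in $\mathcal U$, put $\langle\xi,\eta\rangle=\sum_i\xi_i^*\eta_i\in\mathcal U$. Left and right multiplication by matrices over $\mathcal M$ have the usual adjoints for this pairing.

Define a positive operator $A_L\in M_n(\mathcal N)$ by
$$\langle\xi,A_L\xi\rangle=n^{-L}\sum_{|w|=L}\Big|\sum_{w=paq}U_p\,\xi_a\,U_q\Big|^2,\qquad\xi\in\mathcal N^n.\tag{3.7}$$
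Expand the square. Formula (2.4) contracts a prefix $z$ and a suffix $z'$ of $w=zvz'$, and leaves a term of (2.6). For $|v|=\ell$ there are $(L-\ell+1)n^{L-\ell}$ pairs $(z,z')$. Hence
$$A_L=\sum_{\ell\le L}(L-\ell+1)\Sigma^{(\ell)},\qquad A_L/L\to\Sigma\ \text{ in norm}.\tag{3.8}$$
In particular, $\Sigma\ge0$.

We next turn Wick words into products. With matrix units $E_{ij}$ indexed by $0,\dots,n$, put
$$T_a=s_aE_{00}+E_{0a}-E_{a0}\in M_{n+1}(\mathcal M),$$
and let $T_w$ be the corresponding product. By induction from (2.4), for nonempty $w$ and letters $a,b$,
$$\begin{aligned}(T_w)_{00}&=U_w,&(T_w)_{0b}&=[w=ub]\,U_u,\\(T_w)_{a0}&=-[w=au]\,U_u,&(T_w)_{ab}&=-[w=aub]\,U_u.\end{aligned}\tag{3.9}$$
A bracket means that the entry vanishes unless $w$ has the indicated form.

**Lemma 3.3.** *The operators*
$$\mathsf r_L=n^{-L}\sum_{|w|=L}T_wE_{00}T_w^*,\qquad\mathsf l_L=n^{-L}\sum_{|w|=L}T_w^*E_{00}T_w$$
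*converge in norm to injective positive operators $\mathsf r,\mathsf l$. These satisfy*
$$\mathsf r=\frac1n\sum_aT_a\mathsf rT_a^*,\qquad\mathsf l=\frac1n\sum_aT_a^*\mathsf lT_a.\tag{3.10}$$

*Proof.* Conjugation by $\operatorname{diag}(1,-1,\dots,-1)$ sends $T_a$ to $T_a^*$ and $\mathsf r_L$ to $\mathsf l_L$. It suffices to treat $\mathsf r$. By (2.4) and (3.9), the entries of $\mathsf r_L$ are partial sums of
$$\mathsf r_{00}=\omega:=\sum_un^{-|u|}U_{uu^*},\qquad\mathsf r_{ab}=\frac{\delta_{ab}}n\,\omega,\qquad\mathsf r_{0b}=-\frac1n\sum_un^{-|u|}U_{buu^*}.$$
Grouped by $|u|$, these series converge in norm by (2.5). Equation (3.10) follows.

Let $\mathcal K=\ker\mathsf r\subset L^2(\mathcal M)^{n+1}$, a right $\mathcal M$-module. By (3.10) and positivity, $T_a^*\mathcal K\subset\mathcal K$.

Suppose $\omega x=0$. Then $x\mathbf e_j\in\mathcal K$ for every coordinate vector $\mathbf e_j$. Hence $s_ax\,\mathbf e_0=T_a^*(x\mathbf e_0)-x\mathbf e_a$ lies in $\mathcal K$, so $\omega s_ax=0$. The kernel projection of $\omega$ therefore commutes with every $s_a$. Since $\mathcal M$ is a factor and $\tau(\omega)=1$, the operator $\omega$ is injective.

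The formula for $\mathsf r_{ab}$ now shows that $v\mapsto v_0$ is injective on $\mathcal K$. Consider the module map
$$\mathcal K^n\to\mathcal K,\qquad(v^1,\dots,v^n)\mapsto\sum_aT_a^*v^a.$$
The $a$-th coordinate of the image is $v_0^a$, so this map is injective. Thus $n\dim_{\mathcal M}\mathcal K\le\dim_{\mathcal M}\mathcal K$, and $\mathcal K=0$. $\square$

**Lemma 3.4.** *The kernel projection of $\Sigma$ has $\operatorname{str}$ equal to $1$.*

*Proof.* Let $D$ be the column with entries $D_a=s_a\otimes1-1\otimes s_a$. It has rank one, because the semicircle law has no atoms. For $\xi=D$, the inner sum in (3.7) telescopes to $U_w\otimes1-1\otimes U_w$. By Lemma 3.3, $\langle D,A_LD\rangle$ stays bounded. So $\Sigma D=0$, and the kernel has dimension at least one.

For the converse, take $\xi\in\mathcal N^n$ and put $B_a=\xi_aE_{00}$. The inner sum in (3.7) is the $00$-entry of $\sum_{w=paq}T_pB_aT_q$. On $M_{n+1}(\mathcal N)$, define
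$$\mathcal E(S)=\frac1n\sum_aT_aST_a^*$$
using the bimodule structure. The coefficients of $n^j\mathcal E^j$ are signed sums of at most $n^j$ distinct tensors of Wick words, by (3.9). So (2.5) gives $\|\mathcal E^j\|=O((j+1)^2n^{-j/2})$. We can therefore set
$$\zeta=\frac1n\sum_bB_b\mathsf rT_b^*,\qquad\eta=\sum_{j\ge0}\mathcal E^j(\zeta)=\zeta+\mathcal E(\eta).$$

Expand (3.7) according to the positions $j,j'$ at which $B$ is inserted. The term $j=j'$ is $\frac1n\sum_a\langle B_a,\mathsf l_{j-1}B_a\mathsf r_{L-j}\rangle$. The term $j<j'$ is
$$\frac1n\sum_a\Big\langle B_a,\ \mathsf l_{j-1}T_a\,\mathcal E^{j'-j-1}\Big(\frac1n\sum_bB_b\mathsf r_{L-j'}T_b^*\Big)\Big\rangle,$$
and the terms $j>j'$ are the adjoints of these. Divide by $L$ and use (3.8):
$$\langle\xi,\Sigma\xi\rangle=\frac1n\sum_a\Big(\langle B_a,\mathsf lB_a\mathsf r\rangle+2\operatorname{Re}\langle B_a,\mathsf lT_a\eta\rangle\Big).\tag{3.11}$$

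Put $Y=\eta\,\mathsf r^{-1}\in M_{n+1}(\mathcal U)$ and $V_a=B_a+T_aY$. By (3.10), (3.11) and the equation for $\eta$,
$$\frac1n\sum_aV_a\mathsf rT_a^*=Y\mathsf r,\qquad\frac1n\sum_a\langle V_a,\mathsf lV_a\mathsf r\rangle=\langle\xi,\Sigma\xi\rangle+\langle Y,\mathsf lY\mathsf r\rangle.$$
Let $B_a'=V_a-YT_a$. In the expansion of $\frac1n\sum_a\langle B_a',\mathsf lB_a'\mathsf r\rangle$, the cross terms give $-2\langle Y,\mathsf lY\mathsf r\rangle$ and the last term gives $\langle Y,\mathsf lY\mathsf r\rangle$. Hence
$$\langle\xi,\Sigma\xi\rangle=\frac1n\sum_a\langle B_a',\mathsf lB_a'\mathsf r\rangle.$$

If $\Sigma\xi=0$, the injectivity of $\mathsf l$ and $\mathsf r$ gives $B_a'=0$, that is,
$$\xi_aE_{00}=YT_a-T_aY\qquad\text{for all }a.$$
For distinct letters $a,b$, the entries $(a,b)$ and $(b,a)$ give $Y_{0b}=Y_{b0}=0$. As $n\ge2$, this holds for every letter $b$. The entry $(0,0)$ then reads $\xi_a=-D_aY_{00}$.

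Apply this to each column of the kernel projection. The projection is then the product of the column $D$ with a row over $\mathcal U$, so its rank is at most one. $\square$

### 3.4. From the spectrum to the error

*Proof of Theorem 2.4.* It remains to identify the limit in (2.7). Use the state $\operatorname{str}/n$, and let $y$ be free from $\Sigma$ with all free cumulants equal to $c/n$. By the formula for moments of a product of free variables [18, Thm. 14.4], the $m$-th moment of $y^{1/2}(n\Sigma)y^{1/2}$ is
$$\sum_{\pi\in NC(m)}\Big(\frac cn\Big)^{m+1-|\pi|}\prod_{B\in\pi}n^{|B|-1}\operatorname{str}\Sigma^{|B|}.$$
This is $1/n$ times the limit in (2.7).

The support projections of $y$ and $\Sigma$ have normalized traces $\min\{c/n,1\}$ and $(n-1)/n$. The meet of free projections of traces $\alpha,\alpha'$ has trace $\max\{\alpha+\alpha'-1,0\}$. Applying this to the support of $y$ and the kernel of $\Sigma$, we find that the product has normalized rank $\min\{c,n-1\}/n$. $\square$

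*Proof of Theorem 2.3.* (i) By (2.1), $\operatorname{rank}H^\boxtimes\le\rho_{N,d}$. By interlacing, the eigenvalue counting functions of $H$ and $H^\otimes$ differ by at most this number. Integrating against $d\phi$ gives the upper bound.

Let $\mathbb Y$ be a field at which the gradients span a space of dimension $\rho=\rho_{N,d}$. Choose real linear combinations $u_1,\dots,u_\rho$ of the $t_i$ whose gradients at $\mathbb Y$ are orthonormal. Take
$$\Gamma=\frac{Nx_-}2\sum_a\operatorname{Tr}X_a^2+\frac{N(x_+-x_-)}2\sum_{j=1}^\rho\big(u_j-u_j(\mathbb Y)\big)^2.$$
At $\mathbb Y$ we have $H^\otimes=x_-$, while $H^\boxtimes$ is $x_+-x_-$ times a projection of rank $\rho$. This attains the bound.

(ii) The upper bound is (2.2). For the lower bound, pass to a subsequence along which $M_d/N^2\to c\in[0,\infty]$.

- *Case I: $0<c<\infty$.* By Theorem 2.4, $N^{-2}$ times the eigenvalue counting measure of $K$ converges weakly in probability to $\mu_c$. Since $(0,\infty)$ is open and $\operatorname{rank}K\le\rho_{N,d}$, we get $\liminf\rho_{N,d}/N^2\ge\min\{c,n-1\}$.

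- *Case II: $c=0$.* Padding matrices with zeros shows that $\rho_{N,d}$ is nondecreasing in $N$. Apply Case I at the size $N'=\lceil\sqrt{M_d}\,\rceil$. There the limit ratio is $1\le n-1$, so $\rho_{N,d}\ge(1-o(1))M_d$.

- *Case III: $c=\infty$.* Let $d'\le d$ be minimal with $M_{d'}\ge nN^2$. Then $M_{d'}/N^2$ is bounded. Case I, applied along subsequences, gives $\rho_{N,d}\ge\rho_{N,d'}\ge(n-1-o(1))N^2$.

Finally, $M_d=o(N^2)$ is equivalent to $d-2\log_nN-\log_n\log N\to-\infty$. $\square$

In the following two examples, $M_d/N^2\to c\in(0,\infty)$.

**Example 3.5** (A purely twisted rhs). Draw a Gaussian field $\mathbb Y$ and, for $g>0$, put
$$\Gamma[\mathbb X]=\frac g2\sum_{1\le|w|\le d}\frac{|f_w(\mathbb X)-f_w(\mathbb Y)|^2}{|w|^2}.$$
At its minimum $\mathbb X=\mathbb Y$ we have $H^\otimes=0$ and $H=gK$. The reduced algebra gives zero for every term of positive order in the Neumann series. In the full algebra, $N^{-2}\operatorname{STr}H^{\star m}$ tends to $g^m$ times the positive number in (2.7), for every $m\ge1$.

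**Example 3.6** (An action chosen independently of the field). Let
$$\Gamma=\frac g2\sum_{1\le|w|\le d}\frac{|f_w|^2}{|w|^2},$$
and let $\phi$ be a compactly supported $C^2$ function, such as a threshold function cut off away from $0$. We claim that, for Gaussian $\mathbb X$,
$$\limsup\Big|N^{-2}\,\mathbb E\big[\operatorname{STr}\phi(H)-\operatorname{STr}\phi(H^\otimes)\big]-c\,g\,\phi'(0)\Big|\le C_{n,c}\|\phi''\|_\infty\,g^2.\tag{3.12}$$
So the mean error is of order $N^2$ whenever $\phi'(0)\ne0$ and $g\ne0$ is small enough.

*Proof.* We have $H=g(K+J)$, where
$$J=\sum_w\frac{\bar f_w\operatorname{Hess}f_w}{N|w|^2}.$$
Of any two traces in a monomial of $f_w$, one has length at most $d/2$. Hence $gJ-H^\otimes$ has rank at most $2M_{\lfloor d/2\rfloor}=o(N^2)$. By interlacing, we may replace $H^\otimes$ by $gJ$. Taylor's formula and (2.7) then reduce (3.12) to the bound $\mathbb E\operatorname{STr}J^2=O(N^2)$.

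This expectation has the expansion (3.1) with $m=2$, except that both marked edges now join $1^+$ to $2^+$. The graph $Q$ is connected, so (3.2) applies. It suffices to show that there are at most $(e+2)^{O(1)}d^{4-\beta}$ good diagrams with given $e$ and $\beta$. A loopless graph on four vertices has one or two components, and in both cases $d_i\ge d-2e$.

If there are two components, then $\beta=1$ and each consists of parallel edges. There are at most $d^3$ choices for the component $\{1^+,2^+\}$ with its marked edges. The existence of a simple strand determines the other component.

If there is one component, then $\beta=2$. As in Step II, the edges between $i^+$ and $i^-$ form a band whose complementary arcs have length at most $2e$. This band acts by a rotation with a fixed point, hence by the identity. There are at most $d^2$ locations for the arcs, and $(e+2)^{O(1)}$ ways to pair and mark their half-edges. $\square$

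## 4. Conclusion

The one-loop structure determines the algebra (1.1) [1]. We have determined when its twisted summand can be ignored in the value of the split rhs. For fixed $n\ge2$, and in the sense of Definition 2.1, the worst-case error is governed by $\min\{M_d,(n-1)N^2\}$. It is negligible for every fixed truncation. It reaches leading order at logarithmic word length, far below the degree $N+1$ of the first trace identity.

These results concern the rhs at a given field. They do not estimate the error in an integrated trajectory or in a fixed point. The exact value of $\rho_{N,d}$ at finite $N$ is also not determined here.

## Appendix A. On words of a single length

Let $\rho^=_{N,d}$ be the transcendence degree of the traces of the words of length exactly $d$. It is the dimension of the variety of uniform matrix product states with bond dimension $N$, physical dimension $n$ and $d$ sites [12].

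**Theorem A.1.** *Fix $n\ge2$. If $N,d\to\infty$ with $d=O(\log N)$, then*
$$\rho^=_{N,d}=(1+o(1))\min\{n^d/d,\ (n-1)N^2\}.$$

*Proof.* The upper bound is again a count. For the lower bound, take independent complex Ginibre matrices with entries of variance $1/N$. Put $f_w=\operatorname{Tr}w$, and define $K$ by (2.3) with holomorphic gradients and with $|w|=d$ only. Then $\operatorname{rank}K\le\rho^=_{N,d}$. Put $c_N=n^d/(dN^2)$.

*The diagrams.* Wick's theorem now gives those diagrams of Section 3.1 in which every $d_i$ equals $d$ and every edge joins vertices of opposite signs. All upper bounds remain valid for this subfamily. Bands already join opposite signs, so the new condition only restricts the patterns.

The restricted patterns are counted by Wick words in a free circular family $z_1,\dots,z_n$ and its adjoints. On this doubled alphabet, $w^*$ reverses $w$ and takes the adjoint of each letter. Formulas (2.4) and (2.5) still hold, and $U_w$ is the ordinary product $z_w$ when $w$ has no starred letter.

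Define $\Sigma$ by (2.6), with $v$ unstarred. Step V applies after exchanging $z_a$ and $z_a^*$, which preserves their joint law. So (2.7) holds when $c_N\to c\in(0,\infty)$.

If $c_N\to\infty$, use $K/c_N$ instead. Since $\beta$ is at most the number of tubes and $d=O(\log N)$, the estimates are unchanged. Only the one-block partition survives, and the limiting moments are $\operatorname{str}\Sigma^m$.

*The kernel.* Use Section 3.3 with the $1\times1$ matrices $T_a=z_a$ and $E_{00}=1$. Then $\mathsf r_L=n^{-L}\sum_{|w|=L}z_wz_w^*$ converges in norm to $\mathsf r=\sum_un^{-|u|}U_{uu^*}$, and $\mathsf l$ has the same law as $\mathsf r$. Only the injectivity of $\mathsf r$ needs a new argument.

In a noncrossing pairing that contributes to $\tau(\mathsf r_L^m)$, each pair encloses equally many starred and unstarred letters. Hence the $j$-th letter of a word is always paired with the adjoint of a $j$-th letter. We may therefore replace all first letters by a free copy $z_a'$ of the family without changing the law. In the limit, $\mathsf r$ has the law of
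$$\frac1n\sum_az_a'\,\mathsf r\,z_a'^*.$$
The summands are free, since each $z_a'$ may be multiplied on the left by a free Haar unitary. Circular elements are injective, so each summand has the same rank $\alpha$ as $\mathsf r$. Thus $\alpha=\min\{1,n\alpha\}$. As $\tau(\mathsf r)=1$, we have $\alpha>0$, and so $\alpha=1$.

The proof of Lemma 3.4 now shows that $\Sigma\xi=0$ implies $\xi_a=Yz_a-z_aY$ for some $Y$. So the kernel of $\Sigma$ has dimension at most one.

As in Case I of Section 3.4, we obtain $\liminf\rho^=_{N,d}/N^2\ge\min\{c,n-1\}$ whenever $c_N\to c\in(0,\infty]$. The case $c_N\to0$ follows by decreasing $N$, as in Case II. $\square$
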